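# Dempster's Rule for Boolean Evidence: Algorithms Polynomial in the Frame and a Dichotomy for Commonality Circuits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Let the frame Θ consist of the truth assignments to n propositions. Let each evidence be a simple support function for a relation from a fixed finite list Γ, with evidence for and against single propositions always allowed. This paper gives an explicit criterion on Γ under which the conflict and the plausibility of a state can be computed exactly with $O(|\Theta|^{4.2})$ operations per evidence. A second criterion does the same for support. Both cover Horn clauses and all relations between pairs of propositions, for which step-by-step combination may need $|\Theta|^{\Omega(\log|\Theta|)}$ operations. The criteria are exact for commonality circuits, a restricted model of symbolic precalculation: whenever one fails, size $|\Theta|^{\Omega(\log\log|\Theta|)}$ is necessary. In these cases any algorithm for n propositions can also be used to count the 3-colourings of graphs with $\Omega(n\log n)$ vertices. For lists of clauses, assuming the Satisfiability Hypothesis of Stearns and Hunt, we obtain a dichotomy for unrestricted algorithms: either the new algorithm applies or the classic one is nearly optimal.*

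## 1. INTRODUCTION

Bayes' rule can be carried out by visiting each element of the frame. Dempster's rule works with subsets of the frame, and it is #P-complete even when the frame is listed in the input (Orponen [3]). Much of the work on the rule has therefore sought kinds of evidence for which time polynomial in $|\Theta|$ suffices.

Bergsten and Schubert [1] found such a case outside the familiar hierarchies. Their frame is generated by $n$ ordered propositions, with one evidence for each proposition and one for each pair. By reasoning directly about a completely specified path, they reduced the cost from $O(|\Theta|^{\log|\Theta|})$ to $O(|\Theta|\log|\Theta|)$. This raises a general question: which logical forms of evidence permit a polynomial bound?

We study this question for every finite list of Boolean relations, with no restriction on where the evidence is placed. The answer depends on a closure property and on a forbidden pattern of five states. On one side of this boundary we give polynomial algorithms. On the other side we prove an unconditional superpolynomial lower bound for a class of circuits that contains these algorithms. For unrestricted algorithms we prove a reduction in every case outside the boundary, and a conditional lower bound that covers all such lists of clauses.

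We first recall the theory (Section 2), state the results (Section 3) and compare them with earlier work (Section 4). We then describe the classic algorithm (Section 5) and the new one (Section 6). The lower bounds come last (Section 7).

## 2. DEMPSTER-SHAFER THEORY

An evidence $e$ is a simple support function [2]. It assigns mass $1-q_e$ to its *focus* $F_e\subseteq\Theta$ and mass $q_e$ to $\Theta$. Let each $e$ be *active* with probability $1-q_e$, independently, and let $S$ be the intersection of the active foci. Dempster's rule gives the distribution of $S$ conditional on $S\ne\emptyset$. For a state $x\in\Theta$ put

$$Z=\Pr[S\neq\emptyset],\qquad U_x=\Pr[S=\{x\}].$$

The conflict is $k=1-Z$. When $Z>0$, support and plausibility are

$$\mathrm{Spt}(x)=U_x/Z,\qquad \mathrm{Pls}(x)=\Pr[x\in S]/Z .$$

The unnormalized *commonality* of $X\subseteq\Theta$ is the monomial

$$Q(X)=\Pr[X\subseteq S]=\prod_{e:\,X\not\subseteq F_e}q_e .$$

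Inclusion-exclusion gives

$$Z=\sum_{X\ne\emptyset}(-1)^{|X|+1}Q(X),\qquad U_x=\sum_{X\ni x}(-1)^{|X|+1}Q(X).\tag{1}$$

We write $\mathcal E$ for the set of all evidences. For $E\subseteq\mathcal E$, the product defining $Q$ restricted to $E$ is $Q_E$, and $E_y=\{e\in E:y\in F_e\}$. A statement in square brackets denotes its truth value, 0 or 1.

A *commonality circuit* has the $q_e$ and nonzero rational constants as inputs, and binary addition and multiplication gates. We require that when its output is multiplied out, before terms are collected, every term is a constant times some $Q(X)$. Such a circuit may thus use any inclusion-exclusion formula, with any factoring and any sharing of subexpressions.

## 3. DISCUSSION OF PROBLEM DOMAINS

### 3.1. Domains that satisfy the assumptions

Let $\Theta=\{0,1\}^n$. We identify states with sets of coordinates and write $\oplus$ for symmetric difference. A *language* $\Gamma$ is a finite list of Boolean relations that includes the unary relations $\{0\}$ and $\{1\}$. Each focus is a relation of $\Gamma$ applied to some variables, with repetitions allowed. The *generic instance* has one evidence for every such application.

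We consider closure of relations under four coordinatewise operations: $\wedge$, $\vee$, majority and $x\oplus y\oplus z$. These define the Horn, dual Horn, bijunctive and affine relations [13]. A relation is *convex* if $y\le z\le y'$ with $y,y'\in R$ implies $z\in R$.

A sequence $y_1,\dots,y_5$ is a *geodesic* if each coordinate changes at most once along it. It is a *chain* if all changes are from 0 to 1. It *alternates* for $R$ if

$$y_1,y_3,y_5\in R,\qquad y_2,y_4\notin R .$$

We say that $\Gamma$ satisfies **(C)** if one of the following holds for all its relations:

- **(C1)** They are closed under $\wedge$ and have no alternating chain.
- **(C2)** They are closed under $\vee$ and have no alternating chain.
- **(C3)** They are closed under majority and have no alternating geodesic.

For $z\in R$, a set $B$ of coordinates is *irregular at $z$* if

$$[z\oplus B\in R]\ne\prod_{v\in B}[z\oplus v\in R].$$

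It is *upward* if $z$ is 0 on $B$, and *downward* if $z$ is 1 on $B$. We say that $\Gamma$ satisfies **(S)** if, possibly after interchanging 0 and 1 throughout, one of the following holds for all its relations:

- **(S1)** They are closed under $\wedge$ and convex.
- **(S2)** They are closed under $\wedge$, and at no $z$ is an upward irregular set disjoint from an upward or downward irregular set.
- **(S3)** They are closed under majority, and at no $z$ are two irregular sets disjoint.

The definition gives the following fact at once.

**Observation.** If $z,\ z\oplus B\in R$ and $z\oplus Y\notin R$ for some $Y\subseteq B$, then $B$ or $Y$ is irregular at $z$.

Applying it on both sides of $y_3$ shows that (S1) and (S2) imply (C1), and that (S3) implies (C3).

All these conditions pass from a relation to its foci. Only irregularity needs comment. Suppose a set of variables is irregular for a focus. Then either the positions occupied by all these variables, or those occupied by one of them, form an irregular set for the relation.

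### 3.2. The classification

**Theorem 1 (conflict and plausibility).** *If $\Gamma$ satisfies (C), then $Z$ can be computed with $O(|\mathcal E|\,|\Theta|^{4.2})$ arithmetic operations, by a commonality circuit. If $\Gamma$ does not satisfy (C), then:*

*(a) every commonality circuit for $Z$ on the generic instance has size $|\Theta|^{\Omega(\log\log|\Theta|)}$;*

*(b) counting the proper 3-colourings of an $N$-vertex graph reduces in polynomial time to computing $Z$ on instances with $O(N/\log N)$ variables.*

**Theorem 2 (support).** *If $\Gamma$ satisfies (S), the upper bound of Theorem 1 also holds for each $U_x$. If $\Gamma$ satisfies (C) but not (S), then (a) and (b) hold with $U_x$ in place of $Z$, for suitable states $x$.*

The bound in (a) is tight, up to the constant in the exponent, whenever $\Gamma$ is closed under one of the four operations (Section 6.4).

The *Satisfiability Hypothesis* (SH) [16, 17] says that for no $\varepsilon>0$ can 3-SAT with $L$ clauses be decided in time $2^{O(L^{1-\varepsilon})}$. In the next theorem we omit factors polynomial in the input length.

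**Theorem 3 (clauses).** *Let $\Gamma$ consist of clauses, the longest having $r$ literals. If all are Horn, or all are dual Horn, or $r\le2$, then conflict, plausibility and support can be computed in time polynomial in $|\Theta|$. Otherwise the classic algorithm takes time $2^{O(n^r)}$, and under SH no algorithm computes the conflict in time $2^{O(n^{r-\varepsilon})}$ for any $\varepsilon>0$.*

The following examples show that the boundary differs from that of satisfiability, which is easy in every row.

| Relations besides the unary ones | (C) | (S) |
|---|---|---|
| Horn clauses | yes | yes |
| All binary relations | yes | yes |
| $a\to b$, and "at most one of $a,b,c,d$" | yes | no |
| $(a\to b)\wedge(c\to d)$ as one evidence | no | no |
| $a\oplus b\oplus c=1$ | no | no |

## 4. PREVIOUS WORK

### 4.1. Exact methods

Barnett [4] treated evidence for singletons and their complements, and Shafer and Logan [5] treated hierarchies. Pinto Prieto and de Haan [6] studied how to find hierarchical structure in general evidence. The fast Möbius transform [7] works with all subsets of $\Theta$. Its restriction to intersections of foci [8] can still involve $|\Theta|^{\Omega(\log|\Theta|)}$ sets in our setting.

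Some single languages have counterparts in other fields. Equalities and implications describe network reliability, where recursions such as Buzacott's [9] take time $2^{O(n)}$. Dovgal, de Panafieu and Ravelomanana [10] enumerate satisfiable 2-CNF formulas. Their generating function corresponds to equal masses on all 2-clauses, and it contains a weight $-1/2$ like the one in Section 6.3.

Kim and Gonçalves [11] give a reduction for ordering constraints of arity four, in contrast with the $2^{O(n)}$ algorithms for arity three. Björklund and Kaski [12] give one for Tutte polynomials of binary matroids with three nonzero entries per column. These are the closest relatives of Cases 1 and 3 in Section 7.2. The latter paper also uses reference variables and their pairwise sums.

### 4.2. Comparison with the present results

Those works concern particular structures, whereas Theorems 1 and 2 cover every language. The last step of our circuit bound uses two ideas from monotone complexity: passing to extreme terms [14], and sets with distinct pairwise sums [15].

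The lower bounds in [11, 12] assume the Exponential Time Hypothesis. That hypothesis was reported refuted in 2026 [17, 18], and we do not use it. The counting algorithm quoted in [18] takes time $2^{N/(\log N)^{1/2-o(1)}}$ on formulas of bounded width with $N$ variables. By part (b), an algorithm polynomial in $|\Theta|$ outside our criteria would count 3-colourings in the smaller time $2^{O(N/\log N)}$.

## 5. DEMPSTER'S RULE - THE CLASSIC ALGORITHM

The classic algorithm takes in one evidence at a time and stores a mass for every intersection obtained so far. After equal foci are merged, relations of arity at most $r$ give $O(n^r)$ evidences, so it takes $2^{O(n^r)}$ operations.

As an example, take the clauses $\neg x_i\vee\neg x_j$ for all $i<j$. Different sets of these clauses have different intersections. The algorithm therefore stores $2^{n(n-1)/2}=|\Theta|^{(n-1)/2}$ masses, although the language satisfies (S).

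## 6. DEMPSTER'S RULE - THE NEW ALGORITHM

The closure property lets us replace (1) by sums over chains or nested families of states. The forbidden patterns then let us assign each factor $q_e$ to a single place in such a family, so that the sums can be evaluated recursively. Only the properties of the foci are used, and their arity is immaterial.

### 6.1. Plausibility

We have $\mathrm{Pls}(x)=Q(\{x\})/Z$. Thus plausibility reduces to conflict, and the two are equivalent when all $q_e>0$.

### 6.2. Support

**6.2.1. Chains.** Suppose $S$ has a least element. For every state $b$,

$$\sum_{c}(-1)^{|c|-1}[c\subseteq S]=[b=\min S],\tag{2}$$

where $c$ ranges over the chains with top $b$. Indeed, if $b\in S$ is not least, inserting or deleting $\min S$ cancels the terms in pairs. This is the chain formula for the Möbius function [19]. Define

$$G(a,b;E)=\sum_{a=c_0<\dots<c_l=b}(-1)^l\,Q_E(\{c_0,\dots,c_l\}).$$

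**Lemma 1.** *If no focus has an alternating chain, then $G(a,b;E)$ has a circuit with exactly these terms and $O(|\mathcal E|\,3^{|a\oplus b|})$ gates.*

*Proof.* Let $w(y,z)$ be the product of the $q_e$ with $e\in E$, $a,b,y\in F_e$ and $z\notin F_e$. A chain with both ends in $F_e$ leaves $F_e$ at most once, since two exits would give an alternating chain. Hence

$$Q_E(\{c_0,\dots,c_l\})=Q_E(\{a,b\})\prod_i w(c_{i-1},c_i).$$

Put $g(a)=1$ and $g(z)=-\sum_{a\le y<z}g(y)w(y,z)$ for $a<z\le b$. Then $G(a,b;E)=Q_E(\{a,b\})g(b)$. ∎

**6.2.2. Atoms.** A family of nonempty sets is *laminar* if any two members are nested or disjoint. Let $\mathcal T$ be a family that is closed under intersection and contains $\emptyset$. Its *atoms* are its minimal nonempty members. Then

$$\sum_{\mathcal L\text{ laminar}}(-1)^{|\mathcal L|}[\mathcal L\subseteq\mathcal T]=[\mathcal T=\{\emptyset\}].\tag{3}$$

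To see this, note that every member of $\mathcal T$ contains a given atom or is disjoint from it. Inserting or deleting that atom therefore cancels the terms in pairs.

Now let the foci be such families of subsets of a set $D$. Write $j(\mathcal L)$ for the number of maximal members of $\mathcal L$, and define

$$A_\lambda(W;E)=\sum_{\mathcal L\text{ laminar},\ \bigcup\mathcal L=W}\lambda^{j(\mathcal L)}(-1)^{|\mathcal L|-j(\mathcal L)}Q_E(\mathcal L).$$

Let $S_E$ be the intersection of the active foci in $E$. Applying (3) strictly below each maximal member gives

$$A_\lambda(W;E)=\sum_{\{B_1,\dots,B_j\}\text{ partition of }W}\lambda^j\Pr[B_1,\dots,B_j\text{ are atoms of }S_E].\tag{4}$$

**Lemma 2.** *Suppose in addition that no focus has an alternating chain or two disjoint irregular sets at $\emptyset$. For fixed $\lambda\neq0$, all $A_\lambda(W;E)$ with $W\subseteq D$ have a joint circuit with exactly their defining terms and $O(|\mathcal E|\,8^{|D|})$ gates.*

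*Proof.* Let $\mathcal L$ have maximal members $B_1,\dots,B_j$, called blocks, with union $W$. Let $\mathcal L_i$ consist of its members strictly inside $B_i$. Put $K_e=\{v:\{v\}\notin F_e\}$. A set that is regular for $e$ belongs to $F_e$ exactly when it misses $K_e$. At most one block contains a set that is irregular for $e$.

*Charge* $e$ to a block $B$ in either of two cases:

1. $W\cap K_e=\emptyset$ and $B\notin F_e$.
2. $B$ contains the first element of $W\cap K_e$, and either $B\notin F_e$ or $W\cap K_e\not\subseteq B$.

Then $e$ is charged once if some block lies outside $F_e$, and not at all otherwise. When $W\cap K_e=\emptyset$, this holds because blocks outside $F_e$ are irregular. When $W\cap K_e\ne\emptyset$, blocks in $F_e$ that meet $K_e$ are irregular. So all blocks lie in $F_e$ exactly when one block contains $W\cap K_e$ and lies in $F_e$.

Let $\gamma_E(W,B)$ be the product of the $q_e$ with $e\in E$ charged to $B$. Put

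$$E[W,B]=\{e\in E:\ B\in F_e,\ \ 2^B\not\subseteq F_e,\ \ (W\setminus B)\cap K_e=\emptyset\}.$$

If $e\in E[W,B_i]$, the Observation gives an irregular set inside $B_i$. All subsets of the other blocks are then regular and belong to $F_e$. Conversely, if $e$ is uncharged and $2^{B_i}\not\subseteq F_e$, the other blocks are regular members of $F_e$, so $e\in E[W,B_i]$. It follows that

$$Q_E(\mathcal L)=\prod_i\gamma_E(W,B_i)\,Q_{E[W,B_i]}(\mathcal L_i).$$

Summing over $\mathcal L$ gives

$$A_\lambda(W;E)=\sum_{\{B_i\}\text{ partition of }W}\ \prod_i\lambda\,\gamma_E(W,B_i)\,I(B_i;E[W,B_i]).\tag{5}$$

Here $I(B;E')$ is $\sum_{W'\subseteq B}A_{-1}(W';E')$, expanded by (5) with the one-block partition $\{B\}$ left out. So the recursion passes to strictly smaller blocks.

It remains to count the subproblems. For $B\subseteq B_0$ and $V\cap B=\emptyset$, let

$$E(B_0,V,B)=\{e\in E:\ B_0,B\in F_e,\ \ 2^B\not\subseteq F_e,\ \ V\cap K_e=\emptyset\}.$$

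At the top level $E[W,B]=E(B,W\setminus B,B)$. For $B'\subseteq W\subseteq B$ we have

$$E(B_0,V,B)[W,B']=E(B_0,\,V\cup(W\setminus B'),\,B').$$

The only point to check is that an evidence on the right has $B\in F_e$. If it did not, choose $Y\subseteq B'$ outside $F_e$. The chain $\emptyset,Y,B',B,B_0$ would then alternate.

Thus only the evidence sets $E(B_0,V,B)$ occur. For each of them and each $W\subseteq B$, we evaluate (5) by tabulating over subsets of $W$, removing the block that contains the first element. An element outside $B$ has four possible positions relative to $B_0$ and $V$. An element of $B$ has four relative to $W$, the current subset and the removed block. This gives $O(8^{|D|})$ steps. ∎

**6.2.3. The algorithm for support.** If $S$ is closed under $\wedge$ and contains $x$ and some $y\ne x$, then either $x\wedge y<x$ or $y>x$. So it suffices to exclude the states comparable with $x$.

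Under (S1), convexity shows that it even suffices to exclude the $n$ neighbours of $x$. Inclusion-exclusion over them has $2^n$ terms.

Under (S2), multiply (2), with $b=x$, by (3), applied above $x$. This expresses $U_x$ as a signed sum of $Q(c\cup(x\oplus\mathcal L))$. Here $c$ is a chain from some $a$ to $x$, and $\mathcal L$ is a laminar family of upward sets with some union $W$.

Split $\mathcal E_x$ into the set $E^-$ of evidences having a downward irregular set at $x$, and the remainder $E^+$. An evidence in $E^-$ has no upward irregular set, so its focus contains $x\oplus\mathcal L$ exactly when it contains $x\oplus W$. The focus of an evidence in $E^+$ contains $c$ exactly when it contains $a$. Therefore, term by term,

$$U_x=Q(\{x\})\sum_{a\le x}\ \sum_{W\text{ upward}}Q_{E^-}(\{x\oplus W\})\,Q_{E^+}(\{a\})\,G(a,x;E^-_{x\oplus W})\,A_{-1}(W;E^+_a).$$

In the last factor the foci are restricted to states above $x$ and translated by $x$. Lemmas 1 and 2 apply.

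Under (S3), the translate $F_e\oplus x$ is closed under intersection for each $e\in\mathcal E_x$, as one sees by taking majorities with $x$. By (3), with these translated foci,

$$U_x=Q(\{x\})\sum_W A_{-1}(W;\mathcal E_x),$$

and Lemma 2 applies. Each of the three cases costs $O(|\mathcal E|\,8^n)$.

### 6.3. Conflict

Under (C1), summing (2) over $b$ gives

$$Z=\sum_{a\le b}G(a,b;\mathcal E),$$

at a cost of $O(|\mathcal E|\,5^n)$. Condition (C2) is symmetric.

Under (C3) the set $S$ need not have a least element. We use the Euler relation for median graphs [20], and include its proof.

**Lemma 3.** *Let $S\neq\emptyset$ be closed under majority. Then $\sum(-\tfrac12)^{|\mathcal B|}=1$, where the sum is over all $a\in S$ and all sets $\mathcal B$ of atoms of $S\oplus a$ such that $a\oplus\bigcup\mathcal B\in S$.*

*Proof.* For $a,b\in S$, the members of $S\oplus a$ contained in $a\oplus b$ are closed under union, by taking majorities with $b$. So each pair $(a,\mathcal B)$ spans a cube in $S$, obtained by flipping any of the blocks in $\mathcal B$.

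The blocks are atoms at every corner of this cube. Indeed, suppose a nonempty proper part of a block $B$ could be flipped at some corner. The majority of the resulting state with $a$ and $a\oplus B$ would contradict the minimality of $B$. Hence each $j$-dimensional cube is counted $2^j$ times and contributes $(-1)^j$.

Fix $o\in S$. An atom at $a$ is contained in $a\oplus o$ or disjoint from it. So each cube has exactly one corner $a$ at which all its blocks lie in $a\oplus o$. Conversely, any set of atoms at $a$ lying in $a\oplus o$ spans a cube. If there are $t$ such atoms, the cubes assigned to $a$ contribute $\sum_j\binom tj(-1)^j=[t=0]$. Finally, $t=0$ exactly when $a=o$. ∎

By Lemma 3 and (4),

$$Z=\sum_{a,b}Q(\{a,b\})\,A_{-1/2}(a\oplus b;\ \mathcal E_a\cap\mathcal E_b),$$

where each focus is replaced by $F=\{B\subseteq a\oplus b: a\oplus B\in F_e\}$.

We check that Lemma 2 applies. The family $F$ is closed under union and intersection and has no alternating chain. By closure under union, an irregular set belongs to $F$ and has an element $v$ with $\{v\}\notin F$. Two disjoint irregular sets $B_1,B_2$, with such elements $v_1,v_2$, would give the alternating chain

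$$\emptyset,\quad\{v_1\},\quad B_1,\quad B_1\cup\{v_2\},\quad B_1\cup B_2.\tag{6}$$

Its fourth member is outside $F$ because it meets $B_2$ in $\{v_2\}$.

The cost is $O(|\mathcal E|\sum_{a,b}8^{|a\oplus b|})=O(|\mathcal E|\,18^n)$, and $18<2^{4.2}$. All intermediate values are multilinear polynomials in the $q_e$ with coefficients of polynomial bit length, so exact rational arithmetic adds only a polynomial factor. This proves the upper bounds of Theorems 1 and 2.

### 6.4. Two complements

*General belief functions.* The polynomial bound extends to arbitrary belief functions that each concern two propositions. Let one of them have masses $m_1,\dots,m_t$ on $F_1,\dots,F_t$ and mass $m_0>0$ on $\Theta$. Möbius inversion gives positive numbers $\delta_J$ with $m_0+\sum_{i\in I}m_i=\prod_{J\subseteq I}\delta_J$ for all $I$. Its commonality is therefore that of evidences with foci $\bigcap_{i\in J}F_i$ and $q=1/\delta_J$, as in Smets [21]. These foci satisfy (S3). Our formulas are polynomial identities, so values $q>1$ are harmless. If $m_0=0$, we mix with the vacuous belief function and interpolate in the mixing weight.

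*Tightness of (a).* The expansions (2), (3), (4) and Lemma 3 use only closure. There are $2^{O(n\log n)}$ chains and laminar families. So closure under $\wedge$, $\vee$ or majority already gives formulas for $Z$ and $U_x$ with $2^{O(n\log n)}$ terms. For an affine language, each nonempty intersection of foci is an intersection of at most $n$ of them. Hence (1) has only $2^{O(n\log n)}$ distinct monomials.

## 7. COMPLEXITY

### 7.1. Tests and rulers

We work with the generic instance and call its foci *tests*. A set $X\subseteq\Theta$ *passes* a test if it is contained in it, and *fails* it otherwise. Thus $Q(X)$ records the failed tests. The *column* of a variable is the set of states in $X$ where it equals 1.

We reserve two variables as constants and require them to pass the corresponding unary tests. New tests can then be obtained from a relation by fixing and identifying coordinates.

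Suppose $\Gamma$ is closed under neither $\wedge$ nor $\vee$. Two members of a relation whose meet is missing give a binary test that contains 01 and 10 but not 00. Dually, there is one that contains 01 and 10 but not 11. Together they express $a\ne b$. In this case we give every variable a complementary partner, and tests may use *negation*. The requirements on constants and partners are always included in the list $H$ below.

Let $P$ be $Z$ or $U_x$. Consider a class of sets $X$ defined by the tests they pass. Its *weight* is the sum of the coefficients in $P$ of its monomials. By (1) and inclusion-exclusion, the sets that pass every test in $H$ and fail every test in $M$ have weight

$$\sum_{J\subseteq M}(-1)^{|J|}\varphi(H\cup J).\tag{7}$$

For $P=Z$, the function $\varphi$ indicates that the tests have a common solution. For $P=U_x$, it indicates that $x$ is their only common solution.

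A *ruler* of length $d\ge2$ consists of:

- $O(d^2)$ variables, among them $u_1,\dots,u_d$ and $v_1,\dots,v_d$;
- lists of tests $H$ and $M$ on these variables;
- tests $T_{ij}(a,b)$, for $1\le i,j\le d$, on two free places $a,b$ and the ruler's variables;
- comparisons $\rho,\sigma\in\{=,\ne,\le,\ge\}$.

Call $X$ *good* if it passes all of $H$, fails all of $M$, and passes $T_{ij}(u_{i'},v_{j'})$ exactly when $i'\,\rho\,i$ and $j'\,\sigma\,j$. We require:

- **(R1)** The good sets have nonzero weight.
- **(R2)** For the $u_i$, and likewise for the $v_j$, one of the following holds on all good sets. Equality is a test and the columns are distinct; or $\le$ is a test and the columns increase strictly; or $\le$ is a test and the columns are disjoint and nonempty.

For $P=U_x$, the state $x$ will be constant on the $u_i$ and constant on the $v_j$.

### 7.2. Rulers for conflict

We need a form of the positivity of Crapo's beta invariant [22].

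**Lemma 4.** *For a list $M$ of linear equations over GF(2), let $\chi(M)=\sum(-1)^{|J|}$ over its solvable sublists $J$. Suppose $M$ contains $y=0$ and $y=1$ for every variable $y$, and no equation holds identically. Then $\chi(M)\ne0$.*

*Proof.* We first show, by induction on length, that $(-1)^s\chi(M)\ge0$ for every list, where $s$ is the rank of its linear parts. Add an equation $e$ to $M$. If $e$ holds identically, or its linear part is outside the span of the others, then $\chi(M+e)=0$. If $e$ never holds, nothing changes. Otherwise $\chi(M+e)=\chi(M)-\chi(M')$, where $M'$ results from eliminating a variable by $e$ and has rank $s-1$. Hence $(-1)^s\chi(M+e)\ge(-1)^s\chi(M)\geq 0$.

The equations $y=0$ and $y=1$ alone have full rank and give $(-1)^s\chi=1$. The remaining equations cannot decrease this value. ∎

**Lemma 5.** *If $\Gamma$ fails (C), then $Z$ has rulers of every length.*

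*Proof.* First let $\Gamma$ be closed under $\wedge$, $\vee$ or majority. Either some relation has an alternating chain, or negation is available and some relation has an alternating geodesic. Identify the coordinates that change at the same step, negating where necessary, and fix the others. We obtain a test $T$, closed under one of these three operations, with

$$0000,\ 1100,\ 1111\in T,\qquad 1000,\ 1110\notin T .$$

Put $T_{ij}(a,b)=T(a,u_i,b,v_j)$.

*Case 1: $\le$ is a test.* Let $H$ state

$$0\le v_1\le\dots\le v_d\le u_1\le\dots\le u_d\le1,$$

and let $M$ contain the $2d+1$ reversed inequalities. Each of these is violated by exactly one of the $2d+1$ solutions of $H$. So only the set of all solutions passes $H$ and fails $M$.

In each solution, all $v_j$ are 0 or all $u_i$ are 1. Apart from 0000, 1100 and 1111, the tuple $(u_{i'},u_i,v_{j'},v_j)$ takes the value 1000 when $i'>i$, the value 0100 when $i'<i$, the value 1110 when $j'>j$, and the value 1101 when $j'<j$. Hence this set is good for suitable $\rho,\sigma\in\{=,\le\}$, and the weight is $\pm1$.

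*Case 2: $\le$ is not a test.* Then $y\le y'\le y''$ in $T$ implies $y\oplus y'\oplus y''\in T$, since otherwise these four tuples would give the test $\le$. Thus $T$ is closed under complement and excludes 0100 and 1101. It therefore excludes every tuple with an odd number of ones.

If $y\in\{1010,1001,0110,0101\}$, then $y\wedge1100$, $y\vee1100$ and the majority of $y,1100,0000$ all have an odd number of ones. So $y\notin T$. It follows that $T(a,b,c,c')$ states $a=b$ and $c=c'$.

Let $M$ contain the equalities between distinct $u_i$, those between distinct $v_j$, and those between each of these variables and each constant. Take $\rho$ and $\sigma$ to be equality. Formula (7) and Lemma 4 give (R1).

Now let $\Gamma$ be closed under none of the three operations, so that negation is available. Take three members of a relation whose majority is missing. They differ from their majority on disjoint nonempty sets. This gives a test $T$ with

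$$100,\ 010,\ 001\in T,\qquad000\notin T .$$

The test $T(b,\neg a,0)$ is $a=b$ or $a\le b$. Introduce variables $w_{ij}$ and put $T_{ij}(a,b)=T(a,b,w_{ij})$.

*Case 3: $\Gamma$ is affine.* Then $T$ states $a\oplus b\oplus c=1$, and equality is a test. Let $H$ contain all $T_{ij}(u_i,v_j)$. Let $M$ be as in Case 2, together with all $T_{ij}(u_{i'},v_{j'})$ for $(i',j')\ne(i,j)$. After the $w_{ij}$ are eliminated, Lemma 4 gives (R1), with $\rho$ and $\sigma$ equality.

*Case 4: $\Gamma$ is not affine.* We use Schaefer's theorem [13]: a language with constants that is closed under none of the four operations expresses every Boolean relation by a conjunction of tests with auxiliary variables. In particular, the gates of a Boolean circuit can be imposed with a bounded number of variables per gate.

Let $H$ state that exactly one of $y_1,\dots,y_d,z_1,\dots,z_d$ is true, and that

$$u_i=y_1\vee\dots\vee y_i,\qquad v_j=z_1\vee\dots\vee z_j,\qquad w_{ij}=\neg u_i\wedge\neg v_j .$$

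Let $M$ contain all $y_i=0$ and $z_j=0$. A set that passes $H$ and fails $M$ realizes all $2d$ choices. Apart from unit vectors, $(u_{i'},v_{j'},w_{ij})$ then takes the value 000 when $i'<i$ or $j'<j$, the value 101 when $i'>i$, and the value 011 when $j'>j$. So the set is good for suitable $\rho,\sigma\in\{=,\ge\}$. In (7) only the term $J=M$ vanishes, so the weight is $-1$.

Condition (R2) is immediate in all four cases. ∎

### 7.3. Rulers for support

**Lemma 6.** *If $\Gamma$ satisfies (C) but not (S), then there are rulers of every length for $U_x$, with suitable $x$.*

*Proof.* By symmetry, either $\Gamma$ is closed under $\wedge$, or it satisfies (C3) and negation is available. The failure of (S2) or (S3), respectively, gives a relation $R$, a member $z$ and disjoint irregular sets $B_1,B_2$. Take them minimal under inclusion. In the first situation $B_1$ is upward and $B_2$ is upward or downward. In the second we use negation to make both upward.

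We claim that $\neg a\vee\neg b$ is a test. Suppose not. Then two disjoint upward sets that can be flipped separately at $z$ can also be flipped together. For downward sets the same follows from closure under $\wedge$. Hence each $B_i$ has $z\oplus B_i\in R$ and an element $t_i$ with $z\oplus t_i\notin R$. The geodesic

$$z\oplus B_2,\quad z\oplus t_2,\quad z,\quad z\oplus t_1,\quad z\oplus B_1$$

alternates. This contradicts (C3), and if $B_2$ is downward it is a chain and contradicts (C). In the remaining case $R$ is closed under $\wedge$ and both sets are upward, so (6), translated by $z$, is an alternating chain. This proves the claim.

Equality or $\le$ is also a test. With negation this follows from the claim. Otherwise it follows from the failure of convexity.

An irregular set has at least two elements. Split each $B_i$ into two nonempty parts, which are regular by minimality. Identify the coordinates within each part and fix all others as in $z$. This gives a test $T$ of arity four. At its base point, flipping the first two coordinates together is allowed exactly when it is not the case that both can be flipped separately. The same holds for the last two. Put $T_{ij}(a,b)=T(a,u_i,b,v_j)$.

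*Case 1: both sets are upward.* Let $x$ be 0 on all $u_i$ and $v_j$. Let $H$ forbid any two of these variables to be true together, and let $M$ contain all $u_i=0$ and $v_j=0$. The only set that contains $x$, passes $H$ and fails $M$ consists of $x$ and the $2d$ unit vectors. It is good for suitable $\rho,\sigma\in\{=,\ne\}$, so the weight is $\pm1$.

*Case 2: $B_2$ is downward.* Let $x$ be 0 on the $u_i$ and 1 on the $v_j$. Treat the $u_i$ as in Case 1. By closure under $\wedge$, and with the parts suitably ordered, $T(0,0,a,b)$ is $a\le b$ or $a=b$. In the first event, put $v_1\le\dots\le v_d\le1$ in $H$ and the $d$ reversed inequalities in $M$. In the second, put all equalities among $v_1,\dots,v_d,1$ in $M$.

As noted in Section 6.2.3, the sum (1) for $U_x$ may be restricted to sets of states comparable with $x$. Every such set that passes $H$ and fails $M$ is good. Its states above $x$ give $\rho\in\{=,\ne\}$, and its states below $x$ give $\sigma\in\{=,\le\}$.

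So the good sets have weight (7), which is a product of two factors. The $u_i$ contribute $\pm1$. The $v_j$ contribute $\pm1$ in the first event. In the second they contribute $\sum(-1)^{|J|}$ over the connected graphs $J$ on $d+1$ labelled vertices. This is the Möbius number $(-1)^dd!$ of the partition lattice [19]. Thus (R1) holds.

In both cases (R2) follows directly from $H$ and $M$. ∎

### 7.4. From rulers to lower bounds

A *score* is an integer linear combination of the indicators $[X\text{ passes }e]$. Take a ruler of length $d$ whose good sets have weight $c\ne0$, and add variables $a_s,b_s$ for $1\le s\le\nu$. For $P=U_x$, let $x$ give $a_s$ the value of the $u_i$ and $b_s$ the value of the $v_j$. There are now $n=O(\nu+d^2)$ variables.

We maximize a bounded number of scores in succession, over all $X\subseteq\Theta$. The first rewards each required outcome in the definition of a good set, so its maximizers are the good sets. Next, according to the three alternatives of (R2), we maximize for all $s$ together:

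- the number of passed tests $a_s=u_i$, which is at most 1 for each $s$; or
- the number of passed tests $a_s\le u_i$ and $u_i\le a_s$, which is at most $d+1$ for each $s$; or
- first the number of failed tests $a_s=0$, then the number of passed tests $a_s\le u_i$, then the number of passed tests $u_i\le a_s$, each of which is in turn at most 1 for each $s$.

In each alternative the maxima are attained exactly when the column of every $a_s$ equals that of some $u_{\alpha(s)}$. In the same way we make the column of $b_s$ equal that of some $v_{\beta(s)}$.

Now $X$ passes $T_{ij}(a_s,b_t)$ exactly when $\alpha(s)\,\rho\,i$ and $\beta(t)\,\sigma\,j$. Each of the four comparisons has an invertible $d\times d$ matrix, and $d-1$ times its inverse has integer entries of absolute value at most $d$. So there are scores $\ell_{stij}$ that, on these sets, satisfy

$$\ell_{stij}(X)=(d-1)^2\,[\alpha(s)=i]\,[\beta(t)=j].$$

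Finally we maximize $\sum_{s,i}\ell_{ssii}$, which forces $\alpha=\beta$.

Using the stages as digits in a sufficiently large base combines them into one score with polynomially bounded coefficients and a known maximum. Its maximizers fall into $d^\nu$ classes, one for each $\alpha$. Each class has weight $c$, because the added variables are copies of ruler variables.

*Proof of (a) in Theorems 1 and 2.* Attach to each gate the set of exponent vectors of its terms. Addition takes the union of two sets, and multiplication takes their sumset. At every gate keep only the vectors that maximize the score, regarded as an affine function of the exponents. Multiplications remain sumsets, while an addition may lose one of its inputs. Now apply the linear part of the map $(\ell_{stij})$.

Every output term is a commonality, and every class has nonzero weight. So the output set is a translate $\mathcal K$ of

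$$\{(d-1)^2\kappa_\alpha\}_\alpha,\qquad \kappa_\alpha\big((s,i),(t,j)\big)=[\alpha(s)=i]\,[\alpha(t)=j].$$

The matrix $\kappa_\alpha+\kappa_{\alpha'}$ determines $\{\alpha,\alpha'\}$. Its diagonal shows whether the maps differ at some $s$. If they do, the rows $(s,\alpha(s))$ and $(s,\alpha'(s))$ display the two maps.

Consequently a set $Y$ with at least two elements has at most one translate inside $\mathcal K$. Two translates, by $\tau$ and $\tau'$, would give two different decompositions $(y+\tau)+(y'+\tau')=(y+\tau')+(y'+\tau)$.

Trace an element of $\mathcal K$ back from the output. At a multiplication, move to an input whose set has at least two elements. At an addition, move to an input that supplies the element, and stop if that input's set is a singleton. The last gate before stopping has a unique translate inside $\mathcal K$. So the wire at which we stop determines the element. The circuit therefore has at least $d^\nu/2$ gates.

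Take $d=\lfloor\sqrt\nu\rfloor$ and $\nu$ proportional to $n$, fixing any unused variables by unary tests. The bound becomes $2^{\Omega(n\log n)}=|\Theta|^{\Omega(\log\log|\Theta|)}$. ∎

*Proof of (b) in Theorems 1 and 2.* Divide the vertices into $\nu$ groups of size $g=\lceil\frac13\log_3N\rceil$, padding with isolated vertices. Let the $d=3^g$ values of $\alpha(s)$ stand for the colourings of group $s$. Then $n=O(N/\log N)$.

Add one more digit to the score. It is the sum of the $\ell_{stij}$ over those pairs of group colourings that make an edge monochromatic. The sets with all earlier digits maximal and this digit zero have weight $c$ times the number of proper colourings. Without the last digit the weight is $c\,d^\nu$, which gives $c$.

It remains to compute such weights. Let the score have coefficients $\omega_e$. Put $q_e=\xi^{\omega_e}$ when $\omega_e\ge0$, and $q_e=\eta^{-\omega_e}$ otherwise. Then $P$ becomes a polynomial in $\xi,\eta$ of polynomial degree. Its monomial $\xi^i\eta^j$ collects sets of score $\sum_e\omega_e-i+j$. Interpolation on a rational grid in $(0,1)^2$ recovers all the coefficients. ∎

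All $q_e$ are positive in this reduction. It therefore applies to the normalized quantities too, since $Z=Q(\{x\})/\mathrm{Pls}(x)$ and $U_x=Z\cdot\mathrm{Spt}(x)$.

### 7.5. Clauses

*Proof of Theorem 3.* Let $z$ satisfy a clause. Every set irregular at $z$ contains all the coordinates where $z$ differs from the falsifying assignment. So no two irregular sets are disjoint, and each of the three listed cases satisfies (S).

Otherwise $r\ge3$, and $\Gamma$ is closed under none of the four operations. Using certain evidences, those with $q_e=0$, we can impose negations and Boolean circuits as in Case 4 above. In particular the clause with $r$ negative literals is available.

The standard reduction from 3-SAT to vertex cover uses an edge for each variable and a triangle for each clause. It gives a graph with $O(L)$ vertices and edges and an evident proper colouring with five colours. Choose a power of two $h=O((L\log L)^{1/r})$ and put $h'=\lceil h/\log h\rceil$, with $h$ large enough for the following numbering. The vertices of each colour receive distinct names in $\{1,\dots,h\}^r$. The edges are indexed, with repetitions, by $\{1,\dots,h\}^{r-1}\times\{1,\dots,h'\}$.

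For each colour $c$ introduce $r$ arrays $y^{c,1},\dots,y^{c,r}$ of $h$ variables. The vertex of colour $c$ named $(i_1,\dots,i_r)$ receives an evidence of mass $p$ for

$$\neg y^{c,1}_{i_1}\vee\dots\vee\neg y^{c,r}_{i_r}.$$

We add certain evidences which say that the true $y$-variables are exactly the $2r$ variables naming the ends of some edge. This takes only $O(h)$ variables, in three steps.

1. Introduce arrays $z^1,\dots,z^r$, the last of length $h'$ and the others of length $h$. Require exactly one true entry in each. These entries index an edge.
2. Introduce $O(\log h)$ bits $o_t$ to hold the colours and names of its ends. For $\beta\in\{0,1\}$ define $f_{l,t,\beta}=z^r_l\wedge[o_t=\beta]$, which makes $O(h)$ variables. Whenever $\beta$ is the wrong value of bit $t$ for the edge $(i_1,\dots,i_{r-1},l)$, impose the clause $\neg z^1_{i_1}\vee\dots\vee\neg z^{r-1}_{i_{r-1}}\vee\neg f_{l,t,\beta}$.
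3. Decode the bits into the $y$-variables by a circuit of size $O(h)$.

The active evidences are now contradictory exactly when the active vertices cover every edge. If the graph has $N$ vertices and $C_j$ vertex covers of size $j$, then

$$k=\sum_jC_j\,p^j(1-p)^{N-j}.$$

Interpolation in $p$ gives the size of a smallest cover, and so decides the formula. Since $n=O((L\log L)^{1/r})$, time $2^{O(n^{r-\varepsilon})}$ would contradict SH. ∎

## 8. CONCLUSIONS

Dempster's rule can be computed in time polynomial in the frame for broad kinds of Boolean evidence, without any hierarchy or ordering. For commonality circuits, conditions (C) and (S) describe all the finite languages for which this is possible. For lists of clauses the same boundary holds for all algorithms, assuming SH.

Commonality circuits are a restricted model. Formulas that multiply by factors $1-q_e$, including the classic algorithm and the formula of [1], need not belong to it. For general languages outside the criteria, our result on unrestricted algorithms is the reduction (b), and we have not proved a lower bound on their running time. The support of incompletely specified states, and variables with more than two values, also remain to be classified.
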